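\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ghw}{\mathit{ghw}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Split}{\textsc{Split}}
\newcommand{\Absorb}{\textsc{Absorb}}
\newcommand{\calA}{\mathcal{A}}

\title{Fully Dynamic Generalized Hypertree Decompositions\\ of Approximately Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized hypertree decomposition (GHD) of low width makes a constraint satisfaction problem tractable, but a small change of the constraint scopes can invalidate it. The known update method tries to repair one subtree and may have to decompose the whole hypergraph again. We show that local repair can always be made to succeed if a constant factor in the width is given up. Suppose that a changing hypergraph always has at most $n$ vertices and generalized hypertree width at most a fixed $k$. We maintain a GHD of width $14k$ such that every modification replaces only $n^{o(1)}$ nodes per incidence of the vertices that it touches. All other subtrees are merely reattached. With width $O(k\log\log n)$, the factor $n^{o(1)}$ becomes polylogarithmic. The same bounds hold for fractional hypertree width and tree-independence number. For GHDs of hypergraphs of rank $r$ and degree $\Delta$, the updates take deterministic worst-case time $(r\Delta)^{O(k)}n^{o(1)}$ and $(r\Delta\log n)^{O(k)}$ per touched vertex, respectively.
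\end{abstract}

\section{Introduction}

Many problems in Artificial Intelligence and in databases can be phrased as constraint satisfaction problems (CSPs). The difficulty of a CSP depends strongly on its \emph{hypergraph}, which has a vertex for each variable and an edge for each constraint scope. CSPs with acyclic hypergraphs are solvable in polynomial time~\cite{Yan81}. The same is true when the \emph{generalized hypertree width} ($\ghw$) is bounded, by dynamic programming over a \emph{generalized hypertree decomposition} (GHD)~\cite{GLS02,AGG07}.

Good decompositions are expensive. Deciding $\ghw\le k$ is NP-hard already for $k=2$~\cite{GLPR21}. For fixed $k$, a GHD of width $3k+1$ can be found in polynomial time~\cite{GLS02,AGG07}, but the degree of the polynomial grows with $k$. When a model is edited repeatedly, one would therefore like to keep the decomposition, together with the partial solutions computed along it.

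Gottlob, Lanzinger, Longo, and Okulmus~\cite{GLLO22} initiated the study of this task. They proved that, unless $\mathrm{P}=\mathrm{NP}$, an optimal GHD cannot be updated in polynomial time without loss of width, even after one elementary modification. They also proposed to recompute only a \emph{mutable subtree} around the modification and to reattach the remaining subtrees. This works well in their experiments. However, the mutable subtree may be large, and a suitable replacement need not exist. They ask how the choice of the decomposition affects its reusability, and in which variants updates can be solved efficiently. Behind these questions lies a basic one: can a GHD be kept in such a shape that every modification, in an arbitrarily long sequence, has a small repair?

For graphs, much is known. Korhonen, Majewski, Nadara, Pilipczuk, and Soko{\l}owski~\cite{KMNPS23} maintain a tree decomposition of width $6k+5$ of a graph of treewidth at most $k$ in subpolynomial amortized time. Korhonen~\cite{Kor25} achieves width $9k+8$ in amortized time $2^{O(k)}\log n$. Applied to the primal graph of a hypergraph with $\ghw\le k$ and rank (maximum edge size) $r$, the latter result gives width $O(kr)$ in time $2^{O(kr)}\log n$. This is satisfactory for constant rank, but the purpose of hypertree decompositions is to avoid the factor $r$ in the width. For acyclic hypergraphs of constant rank, Vortmeier and Kokkinis~\cite{VK21} maintain a join forest with a constant number of changes per update. We know of no earlier result that covers every $k$ and keeps the width independent of the rank.

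The graph algorithms rest on Menger's theorem and on the submodularity of separator size. These allow a new separator to be pushed through an old decomposition without enlarging the bags that it crosses. The edge cover number $\rho$ is not submodular: with edges $\{a,b\}$ and $\{a,c\}$, we have $\rho(\{a,b\})+\rho(\{a,c\})=2$, but $\rho(\{a,b,c\})+\rho(\{a\})=3$. A repair may thus make bags elsewhere more expensive. These bags need repairs of their own, and the process can spread through the whole decomposition.

We show how to contain this process. Let the hypergraph always have at most $n$ vertices and $\ghw\le k$, and regard $k$ as fixed for the moment. The \emph{volume} of a modification is the total degree of the vertices whose incidences it changes. We obtain the following results.
\begin{itemize}
\item We maintain a GHD of width $14k$ such that a modification of volume $m$ replaces a subtree of at most $m\cdot n^{o(1)}$ nodes. For width $O(k\log\log n)$, the bound is $m\cdot(\log n)^{O(1)}$ (Theorem~\ref{thm:recourse}). These bounds hold for every single modification and for hypergraphs of arbitrary rank and degree. They also hold for fractional hypertree width and tree-independence number.
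\item For GHDs of hypergraphs of rank $r$ and degree $\Delta$, we perform the updates in deterministic worst-case time $(r\Delta)^{O(k)}n^{o(1)}$, respectively $(r\Delta\log n)^{O(k)}$, per touched vertex (Theorem~\ref{thm:time}).
\item As a consequence, satisfiability of a CSP of bounded $\ghw$ can be maintained under changes of single constraints in time $n^{o(1)}$, provided that arities, degrees, and relation sizes are $n^{o(1)}$ (Corollary~\ref{cor:csp}).
\item We show that some constant factor in the width and the dependence on the volume are unavoidable. Under the Exponential Time Hypothesis (ETH), so is an exponent linear in $k$ on $r\Delta$ (Proposition~\ref{prop:limits}).
\end{itemize}

Our main tool is a \emph{stable width reduction} (Theorem~\ref{thm:reduction}). It turns a shallow decomposition of large width into one of small width, in such a way that a small change of the former causes only a small change of the latter. It does not use submodularity. We apply it to a decomposition of polylogarithmic width, which is maintained by classical rebuilding techniques~\cite{BS80,OvL81}.

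Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:problem} defines the maintenance problem, states the main theorems, and proves the lower bounds. Section~\ref{sec:framework} develops the framework and bounds the number of replaced nodes. Section~\ref{sec:implementation} gives the efficient implementation and the application to CSPs. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{CSPs and Hypergraphs}

A CSP consists of variables and constraints. Each constraint has a non-empty set of variables, its \emph{scope}, and a \emph{relation} that lists the allowed assignments to the scope. A solution is an assignment to all variables that every constraint allows. The hypergraph $H$ of the CSP has the variables as its vertices $V(H)$ and the scopes as its edges. Edges carry names, so two edges may consist of the same vertices. Every vertex lies in at least one edge, and $\deg(v)$ is the number of edges containing $v$. The \emph{degree} of $H$ is the largest degree of a vertex, and its \emph{rank} is the largest size of an edge.

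The induced subhypergraph $H[U]$ has vertex set $U$ and the non-empty sets $e\cap U$ as edges, each under the name of $e$. We write $H-X$ for $H[V(H)\setminus X]$. Two distinct vertices are \emph{adjacent} if they lie in a common edge. Connectivity refers to this relation, and components are regarded as vertex sets. We write $N(C)$ for the set of vertices outside $C$ that are adjacent to a vertex of $C$, and $N[C]=C\cup N(C)$. Two vertex sets \emph{touch} if some edge meets both. Logarithms are to base $2$.

\subsection{Decompositions and Width Measures}

A \emph{tree decomposition} of $H$ is a rooted tree $T$ with a \emph{bag} $B_u\subseteq V(H)$ at each node $u$, such that every edge is contained in a bag and the nodes whose bags contain a given vertex form a subtree. We use two standard facts. The nodes whose bags meet a connected set form a subtree, and every set of pairwise adjacent vertices is contained in a bag.

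For $X\subseteq V(H)$, let $\rho(X)$ be the least number of edges that cover $X$, let $\rho^*(X)$ be the fractional relaxation of this number, and let $\alpha(X)$ be the largest number of pairwise non-adjacent vertices in $X$. Throughout, $\mu$ is one of these three functions, and we call $\mu(X)$ the \emph{measure} of $X$. The \emph{width} of a tree decomposition is the largest measure of a bag. The \emph{$\mu$-width} of $H$ is the least width of a tree decomposition of $H$. For $\rho$, $\rho^*$, and $\alpha$, this is $\ghw$, fractional hypertree width~\cite{GM14}, and the tree-independence number of the primal graph~\cite{Yol18,DMS24}, respectively. A GHD of width at most $w$ is a tree decomposition together with a cover of each bag by at most $w$ edges. Fractional hypertree decompositions carry fractional covers. We only use covers all of whose edges meet the bag.

We need the following evident properties of $\mu$. Yolov~\cite{Yol18} uses a similar abstraction for static approximation algorithms.
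\begin{enumerate}
\item[(M1)] $\mu$ is monotone and subadditive, and every non-empty subset of an edge has measure $1$.
\item[(M2)] If $X$ and $Y$ do not touch, then $\mu(X\cup Y)=\mu(X)+\mu(Y)$.
\item[(M3)] $\mu(X)$ depends only on $H[X]$.
\end{enumerate}
It follows that $\mu(N[v])\le\deg(v)$, and that passing to an induced subhypergraph does not increase the $\mu$-width. Moreover, by choosing one vertex of $Z$ from each set that it meets, we see that
\begin{equation}\label{eq:packing}
\text{a set $Z$ meets at most $\mu(Z)$ members of a family of pairwise non-touching sets.}
\end{equation}

The next lemma is the usual balanced separator argument, see e.g.~\cite{RS95,AGG07}.

\begin{lemma}\label{lem:balanced}
Let $H$ have $\mu$-width at most $k$. Let $\nu$ be a non-negative monotone function on vertex sets that is additive on sets that do not touch. Then there is a set $S$ with $\mu(S)\le k$ such that $\nu(D)\le\nu(V(H))/2$ for every component $D$ of $H-S$.
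\end{lemma}
\begin{proof}
Take a tree decomposition of width at most $k$. For adjacent nodes $u,u'$, let $V_{uu'}$ consist of the vertices that occur only in bags on the $u'$-side of the tree edge $uu'$. The sets $V_{uu'}$ and $V_{u'u}$ do not touch, so at most one of them has value above $\nu(V(H))/2$. If $V_{uu'}$ does, direct the tree edge from $u$ to $u'$. Some node $u$ has no outgoing edge. Every component of $H-B_u$ lies in a set $V_{uu'}$, so we can take $S=B_u$.
\end{proof}

For a vertex set $Y$, we say that such an $S$ \emph{halves $Y$ in size} if $\nu(D)=|Y\cap D|$, and that it \emph{halves $Y$ in measure} if $\nu(D)=\mu(Y\cap D)$. Both terms include the condition $\mu(S)\le k$.

\subsection{Top-Down Construction from Chains}

Top-down algorithms remove a separator and recurse on the components. We describe such a run by the sets of vertices that have been removed after each round.

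\begin{definition}
A \emph{chain} of length $m$ is a sequence $X_0\subseteq X_1\subseteq\dots\subseteq X_m$ of vertex sets, its \emph{members}. It is \emph{complete} if $X_0=\emptyset$ and $X_m=V(H)$. It is \emph{$\kappa$-thin} if $\mu(C\cap X_j)\le\kappa$ for all $j\ge1$ and all components $C$ of $H-X_{j-1}$.

A set $X$ is \emph{$b$-closed over $Y$} if $\mu(N(C)\setminus Y)\le b$ for every component $C$ of $H-X$. It is \emph{$b$-closed} if it is $b$-closed over $\emptyset$.
\end{definition}

\begin{lemma}\label{lem:overlay}
\begin{enumerate}
\item[(a)] If a chain $(X_j)$ is $\kappa$-thin, then so is $(P\cup X_j)$, for every vertex set $P$.
\item[(b)] If $P$ is $a$-closed and $X$ is $b$-closed over some $Y\subseteq P$, then $P\cup X$ is $(a+b)$-closed.
\item[(c)] In a complete $\kappa$-thin chain, $X_j$ is $j\kappa$-closed.
\end{enumerate}
\end{lemma}
\begin{proof}
A component $D$ of $H-(P\cup X)$ lies in a component $C_P$ of $H-P$ and in a component $C_X$ of $H-X$. Taking $X=X_{j-1}$, we have $D\cap(P\cup X_j)\subseteq C_X\cap X_j$, which proves (a). Part (b) follows from
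\begin{equation}\label{eq:overlay}
N(D)\subseteq N(C_P)\cup(N(C_X)\setminus Y).
\end{equation}
For (c), a component $D$ of $H-X_j$ lies in a component $C$ of $H-X_{j-1}$, and $N(D)\subseteq N(C)\cup(C\cap X_j)$. Now use induction.
\end{proof}

Fix a complete chain. The \emph{level} of a vertex is the least $j$ such that $X_j$ contains it. For a non-empty set $C$, let $\ell(C)$ be the least level occurring in $C$, and let $\tp(C)=C\cap X_{\ell(C)}$. The \emph{canonical decomposition} of the chain has a root with an empty bag, whose children are the components of $H$. Every other node is a vertex set $C$. Its bag is
\[
B_C=N(C)\cup\tp(C),
\]
and its children are the components of $H[C]-\tp(C)$. By induction, the non-root nodes are exactly the sets that occur as a component of some $H-X_j$, and a node $C$ is a component of $H-X_{\ell(C)-1}$. The sets $\tp(C)$ partition $V(H)$.

\begin{lemma}\label{lem:canonical}
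The canonical decomposition of a complete chain of length $m$ is a tree decomposition of depth at most $m$ with at most $|V(H)|+1$ nodes. If the chain is $\kappa$-thin and all its members are $b$-closed, then the width is at most $b+\kappa$.
\end{lemma}
\begin{proof}
Let $x$ be a vertex of largest level in an edge $e$, and let $x\in\tp(C)$. Then $e\subseteq N[C]$ and $e\cap C\subseteq\tp(C)$, so $e\subseteq B_C$. Next, $N(D)$ is always contained in the bag of the parent of $D$. Hence, starting from any bag that contains a vertex $x$ and moving upwards, we stay in bags containing $x$ until we reach the unique node $C$ with $x\in\tp(C)$. This proves connectedness. The bounds on depth, size, and width are immediate.
\end{proof}

\begin{example}
Let $H$ be the path $x_1x_2\cdots x_7$. The chain $\emptyset$, $\{x_4\}$, $\{x_2,x_4,x_6\}$, $V(H)$ is $1$-thin, and its members are $2$-closed. The node $\{x_1,x_2,x_3\}$ has the bag $\{x_2,x_4\}$. Its children $\{x_1\}$ and $\{x_3\}$ have the bags $\{x_1,x_2\}$ and $\{x_2,x_3,x_4\}$.
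\end{example}

\section{The GHD Maintenance Problem}\label{sec:problem}

\subsection{Modifications and Local Updates}

As in~\cite{GLLO22}, a \emph{modification} $\delta$ replaces a hypergraph $H$ by an arbitrary hypergraph $\delta(H)$.

\begin{definition}
A vertex is \emph{touched} by $\delta$ if the names of the edges containing it are not the same in $H$ and in $\delta(H)$. This includes the vertices that belong to only one of the two hypergraphs. The \emph{volume} $\vol(\delta)$ is the sum of the degrees of the touched vertices in $H$ and in $\delta(H)$.
\end{definition}

Adding or deleting a variable touches one vertex. Merging vertices or splitting a vertex touches only the vertices involved. Adding or deleting a constraint touches its scope. These are the six elementary modifications of~\cite{GLLO22}.

\begin{definition}
An update of a decomposition is \emph{$m$-local} if it removes a subtree that contains the root and has at most $m$ nodes, puts a tree with at most $m$ nodes in its place, and attaches the remaining subtrees to this tree. The remaining subtrees keep their shape, their bags, and their covers.
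\end{definition}

The removed subtree plays the role of the mutable subtree of~\cite{GLLO22}. For graphs, such changes are called prefix-rebuilding updates~\cite{KMNPS23}. Note that $m$ does not count the reattached subtrees. An $m$-local update followed by an $m'$-local one is $(m+m')$-local.

In the \emph{maintenance problem}, we are given integers $k\ge1$ and $n\ge32$. Starting from the empty hypergraph, we receive modifications one at a time, each described by the new incidences of the touched vertices. We are promised that every hypergraph in the sequence has at most $n$ vertices and $\mu$-width at most $k$. After each modification we must hold a decomposition of the current hypergraph. Our results depend on an integer $c$ with $1\le c\le\lceil\log\log n\rceil$, which trades width against cost. We put
\[
w=(3c+5)k\qquad\text{and}\qquad \Lambda=(2k)^{c\,(\log n)^{2/c}} .
\]
From now on, all constants hidden in $O(\cdot)$ are absolute. Observe that $k$, $2^c$, and $\log n$ are at most $\Lambda$.

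\begin{theorem}\label{thm:recourse}
For each $\mu\in\{\rho,\rho^*,\alpha\}$, there is a deterministic online algorithm for the maintenance problem whose decomposition has width at most $(3c+5)k$ and depth $O(\log^4 n)$, and which answers every modification $\delta$ by a $\bigl(\Lambda^{O(1)}\vol(\delta)\bigr)$-local update.
\end{theorem}

Theorem~\ref{thm:recourse} makes no claim about running time. The next theorem does, and its bound includes all reattachments.

\begin{theorem}\label{thm:time}
Let $\mu=\rho$, and suppose that all hypergraphs in the sequence have rank at most $r$ and degree at most $\Delta$. Then the algorithm of Theorem~\ref{thm:recourse} can be implemented, with explicit bags and edge covers, in worst-case time $\Lambda^{O(1)}(2^ckr\Delta)^{O(k)}$ per touched vertex.
\end{theorem}

For $c=3$, the width is $14k$ and $\Lambda=(2k)^{3(\log n)^{2/3}}$. For any fixed $0<\varepsilon\le1$, we get width $O(k/\varepsilon)$ with $\Lambda=(2k)^{O((\log n)^{\varepsilon}/\varepsilon)}$. For $c=\lceil\log\log n\rceil$, the width is $O(k\log\log n)$, we have $\Lambda=(\log n)^{O(\log 2k)}$, and the time is $(kr\Delta\log n)^{O(k)}$.

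We carry out a modification by first deleting the touched vertices of $H$ one at a time, and then inserting the touched vertices of $\delta(H)$ one at a time with their incidences. Every intermediate hypergraph is an induced subhypergraph of $H$ or of $\delta(H)$, so all promises remain valid. It therefore suffices to handle \emph{vertex updates}, that is, the insertion or deletion of a single vertex $v$. For Theorem~\ref{thm:recourse}, we have to answer such an update $\bigl(\Lambda^{O(1)}\deg(v)\bigr)$-locally.

\subsection{The Limits of Maintaining GHDs}

Three features of these theorems cannot be removed.

\begin{proposition}\label{prop:limits}
Consider the maintenance problem for GHDs.
\begin{enumerate}
\item[(a)] Let $k\ge5$ be odd and $n\ge4k$. Every algorithm that maintains width less than $3(k-1)/2$ must create $\Omega(n/k)$ nodes for some modifications of volume $O(k)$, even for rank $2$ and degree $O(k)$.
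\item[(b)] Let $k=3$ and $b\ge3$. Every algorithm that maintains width at most $b$ must create $\Omega(\vol(\delta)/b^2)$ nodes for some modifications $\delta$, whose volume grows without bound with $n$.
\item[(c)] Assuming ETH, there are no computable functions $f,g$ such that width $g(k)$ can be maintained in time $f(k)(r\Delta)^{o(k)}n^{O(1)}$ per touched vertex.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take disjoint sets $V_0,\dots,V_m$ of $k-1$ vertices each, where $m=\Theta(n/k)$ and $m\ge2$. Join any two vertices of each $V_{i-1}\cup V_i$ by a binary edge. Now insert a vertex $x$ that is joined to all of $V_0\cup V_m$. The bags $V_{i-1}\cup V_i\cup\{x\}$ show that $\ghw\le k$.

In a GHD of width less than $3(k-1)/2$, no bag contains three of the sets $V_i$. Replace each bag by the collection of those of $V_0,\dots,V_m,\{x\}$ that it contains. This gives a tree decomposition of a cycle of length $m+2$. Turning its bags into cliques yields a chordal supergraph of the cycle, which has at least $m$ triangles. Each triangle lies in a bag, so it contains $\{x\}$, and different triangles lie in different bags. Hence at least $m$ bags contain the new vertex $x$.

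(b) Take disjoint sets $S_1,S_2$ of $b+1$ vertices each, and further vertices $x_1,\dots,x_m$. Join every $x_j$ to every vertex of $S_1\cup S_2$ by a binary edge, and add the edge $S_1\cup S_2$. Let $\delta$ replace the latter by two new edges $S_1$ and $S_2$. Then $\vol(\delta)=O(bm)$, and the bags $S_1\cup S_2\cup\{x_j\}$ show that $\ghw\le3$ before and after. Afterwards, each set $S_1\cup\{x_j\}$ lies in a bag, and a cover of this bag by $b$ edges must use the new edge $S_1$. A bag contains at most $b$ of the vertices $x_j$. So at least $m/b$ nodes are new.

(c) Assuming ETH, no algorithm with running time $f(k)n^{o(k)}$ finds a dominating set of size $g(k)$ in every $n$-vertex graph that has one of size $k$, for any computable $f$ and $g$~\cite{KLM19}. We use the reduction from covering problems of~\cite{GGMSS05}. Given a graph, take as edges all closed neighborhoods and all pairs of vertices. Then $r,\Delta\le2n$, and a dominating set of size $k$ implies $\ghw\le k$. Insert the vertices one at a time. Some bag of the final GHD contains all vertices, and its cover yields a dominating set of size at most $2g(k)$.
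\end{proof}

The modifications in (a) and (b) can be alternated with their inverses, so amortization does not help.

\section{A Framework for Stable Updates}\label{sec:framework}

We will maintain a thin complete chain $X_0,\dots,X_R$ of polylogarithmic length, the \emph{coarse chain}. Its canonical decomposition is too wide, because the members are only polylogarithmically closed. We therefore enlarge the members until they are well closed. There are two obvious ways to do so, and both fail. If we enlarge the members one after the other, each on top of its predecessor, then a change can be amplified by a factor polynomial in $k$ at each of the $R$ steps. If we enlarge them independently and then take unions to restore the inclusions, then the width grows by $O(k)$ at each step. We combine the two methods in $c$ nested stages, much as in a parallel prefix computation. A change then passes through only $O(cR^{1/c})$ amplifying steps, and each bag is affected by only $c$ unions.

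In this section, all hypergraphs have at most $n$ vertices and $\mu$-width at most $k$.

\subsection{Heavy and Unstable Components}

Call a connected set $C$ \emph{heavy} if $\mu(N(C))>3k$. Removing a set of small measure can create arbitrarily many components. The following lemma shows that few of them are heavy, which is why rank and degree do not appear in Theorem~\ref{thm:recourse}. Its proof combines the greedy clique cover of chordal graphs~\cite{Gav72} with the closure under lowest common ancestors that is familiar from protrusion decompositions~\cite{FLMS12}.

\begin{lemma}\label{lem:heavy}
Let $A\subseteq V(H)$. A family of pairwise non-touching heavy sets $D$ with $N(D)\subseteq A$ has at most $2k\mu(A)$ members.
\end{lemma}
\begin{proof}
Take a tree decomposition of width at most $k$ with tree $T$. For a vertex $x$, let $u_x$ be the highest node whose bag contains $x$. As long as some vertex of $A$ lies in no marked bag, choose such a vertex $x$ with $u_x$ as deep as possible, and mark $u_x$. Suppose that $y$ is chosen after $x$ and is adjacent to $x$. Then $y$ occurs in the subtree rooted at $u_x$, and $u_y$ is not deeper than $u_x$. So $y\in B_{u_x}$, a contradiction. Hence the chosen vertices are pairwise non-adjacent, and by~\eqref{eq:packing} at most $\mu(A)$ nodes are marked.

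Let $Q$ be the closure of the marked nodes under lowest common ancestors. Then $|Q|\le2\mu(A)$, and every component of $T-Q$ has at most two neighbors in $Q$. The union $W$ of the bags of $Q$ contains $A$ and has measure at most $2k\mu(A)$.

Suppose that a member $D$ of the family misses $W$. The nodes whose bags meet $D$ then lie in one component $T'$ of $T-Q$. Every vertex of $N(D)$ occurs both in a bag of $T'$ and in a bag of $Q$. It therefore lies in the bag of one of the at most two neighbors of $T'$. So $\mu(N(D))\le2k$, a contradiction. Thus every member meets $W$, and~\eqref{eq:packing} gives the bound.
\end{proof}

Now fix a vertex update at $v$ that turns $H$ into $H'$, and let $H^+$ be the one of the two that contains $v$. For every set $X$ that we maintain, $X'$ denotes its value after the update. By (M3), we may take all measures in $H^+$.

\begin{definition}
A set $Z\subseteq V(H^+)$ is a \emph{witness} for $X$ if it contains the closed neighborhood of $v$ in $H^+$ and $X\setminus Z=X'\setminus Z$. It is a witness for a chain if it is a witness for every member. Given a witness $Z$ for $X$, a set is \emph{stable} if it misses $Z$ and is a component of both $H-X$ and $H'-X'$. All other components of $H-X$ and of $H'-X'$ are \emph{unstable}.
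\end{definition}

A stable set $C$ neither contains $v$ nor is adjacent to it. Hence $N[C]$ is the same in $H$ and $H'$, and $H[N[C]]=H'[N[C]]$. Any information that refers only to this subhypergraph remains valid.

\begin{lemma}\label{lem:unstable}
Let $Z$ be a witness for $X$, and let $z=\mu(Z)$.
\begin{enumerate}
\item[(a)] If $X$ is $b$-closed in $H$, then at most $(1+2k(b+1))z$ unstable components of $H'-X'$ are heavy.
\item[(b)] If $Z$ is also a witness for $W$, and $X\subseteq W$ is a $\kappa$-thin chain in $H$, then at most $(1+\kappa)z$ unstable components of $H'-X'$ meet $W'$.
\end{enumerate}
The same holds with the roles of the old and the new objects exchanged.
\end{lemma}
\begin{proof}
By~\eqref{eq:packing}, at most $z$ components of $H'-X'$ meet $Z$. Likewise, the family $\mathcal C$ of components of $H-X$ that meet $Z$ has at most $z$ members.

Let $D$ be an unstable component of $H'-X'$ that misses $Z$. It is connected in $H$ and misses $X$, so it lies in a component $C$ of $H-X$. If $C$ missed $Z$, the same argument would place $C$ inside a component of $H'-X'$, and then $D=C$ would be stable. Hence $C\in\mathcal C$.

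(a) A vertex of $N(D)\setminus Z$ belongs to $X'\setminus Z\subseteq X$, and hence to $N(C)$. So $N(D)$ is contained in $Z\cup\bigcup_{C\in\mathcal C}N(C)$, a set of measure at most $(b+1)z$. Apply Lemma~\ref{lem:heavy} in $H'$.

(b) If $D$ meets $W'$, then it meets $C\cap W$, which has measure at most $\kappa$. By~\eqref{eq:packing}, each $C\in\mathcal C$ contains at most $\kappa$ such sets $D$.
\end{proof}

In particular, a small witness yields a local update.

\begin{lemma}\label{lem:local}
Let a chain of length $m$ be complete and $\kappa$-thin before and after a vertex update, and let it have a witness $Z$ of measure $z$. Then its canonical decomposition undergoes a $(1+m(1+\kappa)z)$-local update. Every retained node $C$ satisfies $v\notin N[C]$.
\end{lemma}
\begin{proof}
Retain the sets that miss $Z$ and are nodes of both canonical decompositions. On such a set $C$ the levels are unchanged, and $v\notin N[C]$. Hence $C$ has the same bag and the same subtree in both decompositions, its descendants are retained too, and its cover remains valid.

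Let $C$ be any other non-root node of the new decomposition, and let $j=\ell(C)$. Then $C$ is an unstable component of $H'-X'_{j-1}$ that meets $X'_j$. By Lemma~\ref{lem:unstable}(b), there are at most $(1+\kappa)z$ such nodes for each $j$. The same count applies to the old decomposition.
\end{proof}

\subsection{Two Local Rules}

Both of our rules store some vertex sets for certain components of their input. After a vertex update, they keep these sets for the stable components and compute new ones for the unstable components.

\paragraph{The rule \Split.}
The input is a $6k$-closed set $X$. For every heavy component $C$ of $H-X$, we store a set $S_C\subseteq C$ with $\mu(S_C)\le k$ such that
\begin{equation}\label{eq:split}
\mu(N(D))\le k+\mu(N(C))/2\qquad\text{for every component $D$ of $H[C]-S_C$.}
\end{equation}
To obtain it, take a set $S$ that halves $N(C)$ in measure, and let $S_C=S\cap C$. Indeed, $D$ lies in a component $D^*$ of $H-S$, and $N(D)\subseteq S\cup(N(C)\cap D^*)$. This is the basic step of the treewidth approximation of Robertson and Seymour~\cite{RS95}. The output is $\Split(X)=X\cup\bigcup_C S_C$.

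\begin{lemma}\label{lem:split}
The chain $X\subseteq\Split(X)$ is $k$-thin. The set $\Split(X)$ is $4k$-closed, and it is $3k$-closed if $X$ is $4k$-closed. Given a witness $Z$ for $X$, the output can be updated so that it has a witness that contains $Z$ and has measure at most $32k^3\mu(Z)$.
\end{lemma}
\begin{proof}
The first two statements follow from $\mu(S_C)\le k$ and~\eqref{eq:split}. Whether $C$ is heavy, and whether $S_C$ meets its requirements, depends only on $H[N[C]]$. So we may keep $S_C$ for stable $C$. Add to $Z$ the old and the new sets $S_C$ of all unstable heavy components. The result is a witness for the output. By Lemma~\ref{lem:unstable}(a), its measure is at most
\[
\bigl(1+2k(1+2k(6k+1))\bigr)\mu(Z)\le32k^3\mu(Z).\qedhere
\]
\end{proof}

\paragraph{The rule \Absorb.}
This rule simulates one step of the coarse chain by many thin steps. It alternates between halving a target set and halving neighborhoods, a standard way of building shallow decompositions, cf.~\cite{BDDFLP16}. Let $h=2\lfloor\log n\rfloor+2$.

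\begin{lemma}\label{lem:absorb}
Suppose that $X\subseteq W$ is at all times a $\kappa$-thin chain and that $X$ is $b$-closed. We can maintain a $k$-thin chain $\Absorb(X,W)$ of length $h$ that starts with $X$, whose members are $4k$-closed over $X$, and whose last member contains $W$ and is $3k$-closed. Given a witness $Z$ for $X$ and $W$, the chain has a witness that contains $Z$ and has measure at most $(k+\kappa+b+h)^{O(1)}\mu(Z)$.
\end{lemma}
\begin{proof}
Call a component $C$ of $H-X$ \emph{active} if it is heavy or meets $W$, and put $y=b+\kappa$. For each active $C$, we store sets $\emptyset=S_C^0\subseteq\dots\subseteq S_C^h\subseteq C$ such that
\begin{enumerate}
\item[(i)] they form a $k$-thin chain in $H[C]$ and are $4k$-closed in $H[C]$;
\item[(ii)] $W\cap C\subseteq S_C^h$, and no component of $H[C]-S_C^h$ is heavy in $H$;
\item[(iii)] $\mu(S_C^h)\le5k^3hy$.
\end{enumerate}

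To construct them, let $Y=N(C)\cup(W\cap C)$, so that $\mu(Y)\le y$. We build a chain $\emptyset=Q_0\subseteq\dots\subseteq Q_h$ in the whole hypergraph $H$. For odd $i$, we obtain $Q_i$ from $Q_{i-1}$ as follows: for every component $D$ of $H-Q_{i-1}$ that meets $Y$, we add $S\cap D$, where $S$ halves $Y\cap D$ in size. For even $i$, we let $Q_i=\Split(Q_{i-1})$. This chain is $k$-thin. By induction, $Q_i$ is $4k$-closed for odd $i$ and $3k$-closed for even $i$. Each odd step halves the largest number of vertices of $Y$ in a component. Since there are $\lfloor\log n\rfloor+1$ odd steps, $Y\subseteq Q_h$.

By~\eqref{eq:packing}, an odd step treats at most $y$ components, so it adds measure at most $ky$. The components that are heavy after this step lie inside the treated ones. Their neighborhoods are therefore contained in a common set of measure at most $4ky$. By Lemma~\ref{lem:heavy} there are at most $8k^2y$ of them, and the following even step adds measure at most $8k^3y$. Thus $\mu(Q_h)\le5k^3hy$.

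Let $S_C^i=Q_i\cap C$. Then (iii) holds. Every component of $H[C]-S_C^i$ lies in a component $D$ of $H-Q_i$, and its neighbors within $C$ belong to $N(D)$. This gives (i). Since $N(C)\subseteq Q_h$, every component of $H[C]-S_C^h$ is itself a component of $H-Q_h$. Together with $Y\subseteq Q_h$, this gives (ii).

The $i$-th member of $\Absorb(X,W)$ is $X\cup\bigcup_C S_C^i$, where $C$ ranges over the active components. The claimed properties follow from (i) and (ii), because the other components miss $W$ and are not heavy.

Whether $C$ is active, and whether (i)--(iii) hold, depends only on $H[N[C]]$ and $W\cap C$. So we may keep the stored sets for stable $C$. By Lemma~\ref{lem:unstable}, the old and the new unstable active components number at most $2(2+\kappa+2k(b+1))\mu(Z)$ together. Adding their sets $S_C^h$ to $Z$ gives the required witness, by (iii).
\end{proof}

\subsection{Stable Width Reduction}

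\begin{theorem}\label{thm:reduction}
Let $\beta\ge2$ be an integer and $R=\beta^c$. Suppose that a complete $\kappa$-thin chain $X_0,\dots,X_R$ is maintained under vertex updates. Then we can maintain a complete $k$-thin chain of length at most $(h+2)R$ whose members are $(3c+4)k$-closed. If the input chain has a witness of measure $z$, then the output chain has a witness of measure at most
\[
(2k)^{O(c\beta)}\,(\kappa+R+h)^{O(1)}\,z .
\]
\end{theorem}
\begin{proof}
For $0\le s\le c$, a \emph{block of height $s$} is an interval $I=[i,i+\beta^s]\subseteq[0,R]$ such that $\beta^s$ divides $i$. For every block, we maintain a chain $\calA_I$ with the following properties.
\begin{enumerate}
\item[(B1)] It is $k$-thin and starts with $X_i$. Its last member contains $X_{i+\beta^s}$ and is $3k$-closed.
\item[(B2)] Every member is $(3s+4)k$-closed over $X_i$.
\end{enumerate}
The output is $\calA_{[0,R]}$.

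For $s=0$, let $\calA_I=\Absorb(X_i,X_{i+1})$. By Lemma~\ref{lem:overlay}(c), Lemma~\ref{lem:absorb} applies with $b=R\kappa$.

For $s\ge1$, let $I_1,\dots,I_\beta$ be the blocks of height $s-1$ in $I$, from left to right. Begin with the chain $\calA_{I_1}$. Then do the following for $g=2,\dots,\beta$.
\begin{enumerate}
\item Let $P$ be the last set so far. For every member $A$ of $\calA_{I_g}$ except the first, in order, append $P\cup A$.
\item Let $L$ be the last set so far. Append $\Split(L)$ and $\Split(\Split(L))$.
\end{enumerate}

We claim that at the start of round $g$, the set $P$ is $3k$-closed and contains the first member of $\calA_{I_g}$. For $g=2$ this is (B1) for $I_1$. Assume it for $g$. Then $P$ equals its union with that first member, so Step~1 extends the chain $k$-thinly by Lemma~\ref{lem:overlay}(a). By (B2) for $I_g$ and Lemma~\ref{lem:overlay}(b), every set $P\cup A$ is $(3k+(3s+1)k)$-closed, as (B2) demands. The set $L$ is the union of two $3k$-closed sets, so it is $6k$-closed. By Lemma~\ref{lem:split}, Step~2 is $k$-thin and appends a $4k$-closed set and a $3k$-closed set. The latter contains the last member of $\calA_{I_g}$. This proves the claim for the next round and, after the last round, (B1) and (B2) for $I$.

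The length $m_s$ of the chain of a block of height $s$ satisfies $m_0=h$ and $m_s=\beta m_{s-1}+2(\beta-1)$. Hence $m_c+2=(h+2)R$.

After a vertex update, we process the blocks by increasing height. Let $z_s$ bound the measure of the witness obtained for a block of height $s$. By Lemma~\ref{lem:absorb}, we can take $z_0=(k+\kappa+R+h)^{O(1)}z$. For $s\ge1$, we begin with the witness of $\calA_{I_1}$. In round $g$, we add the witness of $\calA_{I_g}$, which gives a witness for all sets up to $L$. We then enlarge it twice by Lemma~\ref{lem:split}. Our bound on its measure is always at least $z_{s-1}$, so one round multiplies this bound by at most $2(32k^3)^2$. Thus we can take $z_s=(2^{11}k^6)^{\beta}z_{s-1}$, and $z_c=(2k)^{O(c\beta)}z_0$.
\end{proof}

Note that the closedness of the output does not depend on $\kappa$. This allows us to build the coarse chain from bags of our own earlier output, without any growth of the width over time.

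\subsection{Maintaining the Coarse Chain}\label{sec:coarse}

We fix the parameters
\[
J=\lceil\log n\rceil,\quad q=\lfloor\log(n+1)\rfloor+1,\quad \beta=\bigl\lceil(2Jq+1)^{1/c}\bigr\rceil,\quad R=\beta^c,\quad d=(h+2)R .
\]
Then $\beta=O((\log n)^{2/c})$ and $2Jq+1\le R\le2^c(2Jq+1)$. Hence $R=O(\log^3n)$ and $d=O(\log^4n)$.

\emph{Time} is the number of insertions so far, and a vertex is \emph{born} at the time of its insertion. A vertex that is deleted and inserted again counts as a new vertex. The idea is to keep younger vertices in earlier members of the chain. Once the young vertices are removed, what remains is an induced subhypergraph of an earlier hypergraph, and the separators of that hypergraph are still useful. The schedule below is a variant of the logarithmic method~\cite{BS80} in its worst-case form~\cite{OvL81}.

Let $H_\tau$ be the hypergraph right after insertion number $\tau$, and suppose that we have a canonical decomposition of it of width at most $w$ and depth at most $d$. For $U\subseteq V(H_\tau)$, let $T_U$ be the subtree formed by the root and the nodes that meet $U$. It has at most $\min(n,d|U|)+1$ nodes, and its bags cover $U$. By repeatedly removing centroids, assign \emph{grades} $1,\dots,q$ to its nodes such that, after the nodes of grade less than $j$ are removed, every remaining component of $T_U$ contains exactly one node of grade $j$. The \emph{plan} for $U$ is the list of the bags of $T_U$, sorted by increasing grade.

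\begin{lemma}\label{lem:plan}
Take any prefix of the plan, and let $Y_j$ be the union of its bags of grade at most $j$. Then $\emptyset=Y_0\subseteq\dots\subseteq Y_q$ is $w$-thin in $H_\tau$.
\end{lemma}
\begin{proof}
If the prefix has no bag of grade $j$, then $Y_j=Y_{j-1}$. Otherwise it contains all bags of smaller grade. Let $C$ be a component of $H_\tau-Y_{j-1}$. The nodes of $T_U$ whose bags meet $C$ form a subtree, possibly empty, without nodes of grade less than $j$. At most one of them has grade $j$. So $C\cap Y_j$ lies in a single bag.
\end{proof}

\begin{lemma}\label{lem:coarse}
Suppose that after each earlier insertion we had a canonical decomposition of width at most $w$ and depth at most $d$. Then we can maintain a complete $w$-thin chain of length $R$ such that a vertex update at $v$ has a witness of measure at most $\deg(v)+1+34Jdw$.
\end{lemma}
\begin{proof}
For each $i=1,\dots,J$, we have two \emph{slots} of order $i$. Let $p=2^i$. A slot works in cycles of $4p$ insertions. Cycles start at all multiples of $2p$, alternately in the two slots. In a cycle that starts at time $\tau$, the slot holds the plan for the set $U$ of vertices of $H_\tau$ born after time $\tau-8p$. For $i=J$, we take $U=V(H_\tau)$ instead. In both cases $|U|\le8p$, so the plan has at most $8pd+1\le17dp/2$ bags. For $\tau\le0$, the hypergraph $H_\tau$ and the plan are empty.

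A prefix of the plan is \emph{in use}. It is empty until time $\tau+p/2$, and it is the whole plan from time $\tau+p$ to time $\tau+3p$. It is empty again at time $\tau+4p$. In between, it grows or shrinks by at most $17d$ bags per insertion. At every time, one of the two slots of order $i$ uses its whole plan.

Let $t$ be the current time and $H$ the current hypergraph. The chain starts with $\emptyset$, followed by the set of vertices of $H$ born after time $t-8$. The latter has measure at most $8\le w$. We then go through the slots by increasing order. For each slot, let $P$ be the last set so far, and append $P\cup(Y_j\cap V(H))$ for $j=1,\dots,q$, where the sets $Y_j$ come from the prefix in use.

We show by induction that, when we reach the slots of order $i$, the last set contains all vertices of $H$ born after time $t-4p$. For $i=1$ this holds by construction. The current cycle of a slot of order $i$ started at a time $\tau$ with $t-4p\le\tau\le t$. So $P$ contains all vertices of $H$ born after $\tau$, and $H-P$ is an induced subhypergraph of $H_\tau$. Every component of $H-(P\cup Y_{j-1})$ therefore lies in a component of $H_\tau-Y_{j-1}$. By Lemma~\ref{lem:plan} and (M3), the slot extends the chain $w$-thinly. One of the two slots uses its whole plan. After it, the last set contains all vertices of $H$ born after $\tau-8p$, and in particular those born after $t-8p$. This completes the induction. For $i=J$, the same argument shows that the last set is $V(H)$. We repeat this set until the length is $R$.

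A deletion only removes $v$ from the members. An insertion can also change the membership of the vertex born at time $t-8$, and of the vertices in the at most $2J\cdot17d$ bags that come into use or go out of use. Together with $N[v]$, those of these vertices that are present form the witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recourse}]
Initially all sets are empty. At each vertex update, we first update the coarse chain by Lemma~\ref{lem:coarse}, and then apply Theorem~\ref{thm:reduction} with $\kappa=w$. We output the canonical decomposition of the resulting chain. By Lemma~\ref{lem:canonical}, it has width at most $(3c+4)k+k=w$ and depth at most $d$. So the assumption of Lemma~\ref{lem:coarse} continues to hold.

Since $(2k)^{O(c\beta)}=\Lambda^{O(1)}$, and $w$, $R$, $h$, $J$, $d$ are all bounded by $\Lambda^{O(1)}$, the output chain has a witness of measure $\Lambda^{O(1)}\deg(v)$. By Lemma~\ref{lem:local}, the update of the decomposition is $\bigl(\Lambda^{O(1)}\deg(v)\bigr)$-local. Summing over the vertex updates of a modification proves the theorem.
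\end{proof}

\section{Algorithmic Implementation of the Framework}\label{sec:implementation}

We now take $\mu=\rho$ and prove Theorem~\ref{thm:time}. We work on a word RAM in which names and the time fit into a word, and we use balanced search trees as dictionaries. We write $K$ for any quantity bounded by $(\Lambda r\Delta)^{O(1)}$, and $M$ for any quantity bounded by $(2^ckr\Delta)^{O(k)}$. The goal is time $KM$ per vertex update. Since $|Z|\le r\rho(Z)$, every witness in Section~\ref{sec:framework} has at most $K$ vertices. For a set $Y$ of size at most $K$ and $b=O(k)$, we can find a cover by at most $b$ edges, or learn that none exists, in time $KM$: pick an uncovered vertex and branch on the edges containing it. In particular, we can test whether a component with known neighborhood is heavy. It remains to find components and separators without reading the whole hypergraph.

\subsection{Finding Components}

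We store a complete chain by its canonical decomposition. Each node $C$ records $\ell(C)$, $\tp(C)$, $N(C)$, its parent, and its children. Each vertex $x$ points to the node $C$ with $x\in\tp(C)$. The sets $C$ themselves are not stored. We test $x\in C$ by walking upwards from the node of $x$.

\begin{lemma}\label{lem:rebuild}
Consider a stored chain of length at most $K$ that is at all times complete and $w$-thin.
\begin{enumerate}
\item[(a)] Given a witness $Z$ of size at most $K$ and the new levels of its vertices, we can update the stored chain as in Lemma~\ref{lem:local} and list the unstable components of every member, in time $K$.
\item[(b)] Given sets $Q,Y$ of size at most $K$, we can find in time $K$ the components of $H-Q$ that meet $Y$ or have a neighbor, together with their neighborhoods. Membership in them can then be tested in time $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
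By Lemma~\ref{lem:overlay}(c), every bag has at most $K$ vertices. A non-root node $C$ has at most $|\tp(C)|\Delta\le K$ children, because each child is adjacent to $\tp(C)$ and no edge meets two children.

(a) Mark all old nodes that meet $N[Z]$, by walking upwards from the vertices of $N[Z]$. There are at most $K$ of them. Unmarked children of the root are not affected by the update, and we ignore them. Call a node \emph{hanging} if it is an unmarked child of a marked node. There are at most $K$ hanging nodes. For a hanging node $C$, neither $H[N[C]]$ nor the levels on $N[C]$ change. So $C$ and its descendants are components for exactly the same members of the chain as before, and they are stable. Every other old or new node contains $C$ or misses it.

Form a graph on the vertices in the tops of the marked nodes, with their adjacencies. For each hanging node $C$, add one vertex of level $\ell(C)$ that is adjacent to $N(C)$. This graph has size $K$, and so does its version after the update. Graph search in the two versions gives, for every member of the chain, all remaining old and new components with their neighborhoods and tops. Comparing the two lists identifies the retained nodes and the unstable components. We then replace the other nodes and set the pointers.

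(b) Use the same graph for $Z=Q\cup Y$. Hanging nodes are connected and miss $Q$, so the required components are found by deleting $Q$ from this graph.
\end{proof}

\subsection{Finding Separators}

Separators are found by dynamic programming over the GHD that we maintain. The bags may have many vertices, but the vertices of one edge cannot lie on different sides of a separator. This keeps the number of states polynomial in $r$ and $\Delta$.

A \emph{coloring} of a vertex set $Y$ is a pair $(F,\chi)$. Here $F$ is a set of at most $k$ edges, each of which meets $Y$, and $\chi\colon Y\setminus\bigcup F\to\{1,2,3\}$ takes equal values on adjacent vertices. Its \emph{restriction} to $Y'\subseteq Y$ consists of the edges of $F$ that meet $Y'$ and the restriction of $\chi$. If $Y$ is covered by $w+1$ known edges, then it has at most
\[
\bigl((w+1)r\Delta+1\bigr)^k\,3^{w+1}\le M
\]
colorings, since $\chi$ is constant on each covering edge, and we can enumerate them in time $KM$.

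The \emph{table} of a non-root node $C$ has an entry for each coloring of $N(C)$. The entry is a smallest set $F$ such that some coloring $(F,\chi)$ of $N[C]$ restricts to the given one, or a mark that there is none. The table depends only on $H[N[C]]$.

\begin{lemma}\label{lem:oracle}
Suppose that we have stored a canonical decomposition of depth at most $K$, with a cover of each bag by at most $w+1$ edges, and that $\ghw(H)\le k$.
\begin{enumerate}
\item[(a)] The table of a non-root node can be computed from the tables of its children in time $KM$.
\item[(b)] Given all tables, we can find in time $KM$ a set that halves a given set $Y$ in size, if $|Y|\le K$, or in measure, if $\rho(Y)\le6k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $N[C]$ is the union of $B_C$ and the sets $N[D]$ for the children $D$ of $C$. Two adjacent vertices of $N[C]$ lie together in one of these sets. An edge that meets $N[D]$ either meets $N(D)\subseteq B_C$, or is contained in $D$ and meets none of the other sets. Hence the colorings of $N[C]$ are obtained exactly by gluing a coloring of $B_C$ to colorings of the sets $N[D]$ that agree with it on $N(D)$, subject to using at most $k$ edges in total. Once the coloring of $B_C$ is fixed, the additional edges of different children are distinct and can be minimized independently. So we enumerate the colorings of $B_C$ and look up one entry for each child.

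(b) We solve the following problem. Given a list of at most $K$ sets, each contained in an edge, find at most $k$ edges such that every component left by their union meets at most half of the listed sets. To halve $Y$ in size, we list its singletons. To halve it in measure, we list the edges of a minimum cover of $Y$.

The number of listed sets that a vertex set meets is monotone, and it is additive on non-touching sets. So a solution $F$ exists by Lemma~\ref{lem:balanced}. Regard each component of $H-\bigcup F$ as a group, weighted by this number. As long as there are four or more groups, merge the two lightest. No group ever meets more than half of the listed sets. Thus $V(H)$ has a coloring in which each color occurs on at most half of the listed sets. Conversely, the edge set of any such coloring is a solution.

Assign each listed set to a node whose bag contains it, as in the proof of Lemma~\ref{lem:canonical}. A coloring of this bag determines which color, if any, occurs on the set. For these nodes and their ancestors, at most $K$ in total, compute refined tables. Their entries are also indexed by a triple of counters that records, for each color, on how many of the sets assigned within the subtree it occurs. There are at most $K$ triples. The computation is as in (a), except that we process the children one at a time and add up the counters. For all other nodes the counters are zero, and we use the stored tables. Children of the root without assigned sets in their subtrees need no edges and are skipped. At the root, we select an entry in which no counter exceeds half the length of the list.
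\end{proof}

\subsection{Performing an Update}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We store the output GHD with its tables, and the coarse chain $X_0,\dots,X_R$. We also store one complete chain for each member $A$ of each chain $\calA_I$. If $I$ starts at $i$, this chain consists of $X_0,\dots,X_i$, the members of $\calA_I$ up to $A$, and the sets $A\cup X_{i+1},\dots,A\cup X_R$. It is $w$-thin by Lemma~\ref{lem:overlay}(a). The witness that we have when $A$ is updated is a witness for this whole chain, because witnesses only grow during the construction. The number and the lengths of these chains are $\Lambda^{O(1)}$. The sets $S_C$ and $S_C^i$ of the two rules are kept at the node $C$ of the stored chain of the input. A vertex update proceeds in four steps.

\emph{Step 1: preparing the separator search.} We apply Lemma~\ref{lem:oracle} in $H^+$. If $v$ is deleted, we use the old output GHD. A solution to the list problem in $H^+$ is also one in $H^+-v$, since components only shrink. If $v$ is inserted, we temporarily add $v$ to all members of the old output chain and put $\emptyset$ in front. The canonical decomposition gains one node, with bag $\{v\}$. The at most $d\Delta$ nodes adjacent to $v$ gain $v$ in their bags and one edge in their covers. We compute temporary tables for these nodes bottom-up.

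\emph{Step 2: the coarse chain.} Consider a slot of order $i$ whose cycle starts at time $\tau$, and let $p=2^i$. We keep the vertices in a list sorted by birth. From this list and the output GHD at time $\tau$, the plan can be computed in time $pK$: collect $U$, walk upwards to get $T_U$, remove centroids recursively, and copy the bags. We spread this work evenly over the first $p/2$ insertions of the cycle. Meanwhile the vertex list and the GHD may change. So, before one of their memory cells is overwritten for the first time during this period, we save its content in a dictionary of the slot. As there are $2J$ slots, this costs a polylogarithmic factor per access.

Each slot records, for every vertex in a bag in use, the first such bag. The prefix in use behaves like a stack and changes by at most $17d$ bags, so these records are updated in time $K$. They determine the level of any vertex in the coarse chain. We form the witness of Lemma~\ref{lem:coarse} and update the stored coarse chain by Lemma~\ref{lem:rebuild}(a).

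\emph{Step 3: the blocks.} We follow the proof of Theorem~\ref{thm:reduction}. When a rule is reached, its input has been updated, and Lemma~\ref{lem:rebuild}(a) has listed its at most $K$ unstable components. We test which of the new ones are heavy or active. For \Split, each heavy one needs one call to Lemma~\ref{lem:oracle}(b) and membership tests for the vertices of the separator. For \Absorb, the sets $Y$ and $Q_i$ have size at most $K$. We find the relevant components of $H'-Q_i$ by Lemma~\ref{lem:rebuild}(b) in the coarse chain, and make at most $K$ calls to Lemma~\ref{lem:oracle}(b). The enlarged witness is then known explicitly, and the new memberships of its vertices follow from the definition of the rule. The same is true for the unions $P\cup A$. So the stored chains of the new sets can be updated by Lemma~\ref{lem:rebuild}(a).

\emph{Step 4: the output.} We undo the temporary changes of Step~1 and update the output decomposition by Lemma~\ref{lem:rebuild}(a). Retained nodes keep their covers and tables. Let $C$ be one of the at most $K$ new non-root nodes. We cover $\tp(C)$ by $k$ edges. To cover $N(C)$, we follow the proof of (B2) down through the blocks, using~\eqref{eq:overlay} at each union. This exhibits at most $c$ sets of measure at most $3k$ and one set of measure at most $4k$ whose union contains $N(C)$. Each of them is the neighborhood of the component containing $C$ of $H'-A$, for a stored member $A$. In a block of height $0$, the set $X_i$ is removed from this neighborhood. We find these sets by walking upwards from a vertex of $C$, and cover each of them optimally by branching. After discarding edges that miss the bag, we have a cover by at most $w$ edges. Finally, we compute the tables of the new nodes bottom-up.

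Each step takes time $KM$, and $KM\le\Lambda^{O(1)}(2^ckr\Delta)^{O(k)}$.
\end{proof}

\subsection{Applying the Framework to Changing CSPs}

Retained subtrees can keep their partial solutions as well.

\begin{corollary}\label{cor:csp}
Consider a CSP that is initially empty and is changed by adding, deleting, or replacing one constraint at a time. Suppose that its hypergraph always has at most $n$ vertices, $\ghw$ at most $k$, rank at most $r$, and degree at most $\Delta$, and that every relation has at most $m$ tuples. Then satisfiability can be maintained in deterministic worst-case time $\Lambda^{O(1)}(2^ckr\Delta)^{O(k)}m^{O(ck)}$ per change.
\end{corollary}
\begin{proof}
Call an assignment to a set $Y$ of variables \emph{consistent} if, for every constraint whose scope $e$ meets $Y$, its restriction to $e\cap Y$ extends to an allowed tuple. A set covered by $w$ edges has at most $m^w$ consistent assignments, and they can be enumerated from the cover. For every non-root node $C$, we store the restrictions to $N(C)$ of the consistent assignments to $N[C]$. For every edge $e$, the set $e\cap N[C]$ lies in $B_C$ or in $N[D]$ for a child $D$. So an assignment to $N[C]$ is consistent if and only if its restrictions to these sets are. The data of $C$ can therefore be computed from the data of its children in time $Km^{O(w)}$. The CSP is satisfiable if and only if no child of the root stores the empty set, and we keep a count of such children.

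When a constraint changes, we treat all variables of its old and new scope as touched, and apply Theorem~\ref{thm:time}. By Lemma~\ref{lem:local}, a node $C$ that is retained throughout has none of these variables in $N[C]$, so its data remain valid. The at most $K$ other nodes are recomputed bottom-up.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that, as long as the generalized hypertree width stays below a fixed bound, a GHD whose width is within a constant factor of this bound can be repaired locally after every modification. The number of replaced nodes exceeds the volume of the modification by only a subpolynomial factor. The repair can be found in subpolynomial worst-case time per touched vertex whenever rank and degree are subpolynomial.

Several questions remain. We obtain a constant factor in the width, or a polylogarithmic overhead, but not both at once. For treewidth both are possible, at least in the amortized sense~\cite{Kor25}, and we do not know whether the lack of submodularity forces a trade-off. The best factor that allows subpolynomial overhead for all $k$ lies between $3/2$ and $14$. For fractional hypertree width and tree-independence number we have bounded only the number of replaced nodes, and a fast implementation would need a counterpart of Lemma~\ref{lem:oracle}. Finally, our results are theoretical, and the exponents are large. It would be interesting to test whether simplified versions of the two local rules improve the practical method of~\cite{GLLO22} on long sequences of modifications.

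\end{document}
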